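\documentclass[letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Universality of Simple Cycle Reservoirs]{Universality of Real Simple Cycle Reservoirs from a Basis of Sign Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Simple Cycle Reservoir (SCR) is a recurrent network whose units form one ring with a common weight and whose input weights are all $\pm1$. Fong, Li and Ti\v{n}o proved that SCRs approximate every contractive real linear reservoir system, keeping the norm of the dynamic coupling and changing the readout only by a linear map of its argument. Their argument passes through an orthogonal dilation, a perturbation of its spectrum to roots of unity, and an approximation of the input matrix by sums of sign matrices.

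We prove the same theorem without any of these steps. The cyclic shifts of $(-1,1,\dots,1)$ form a basis, and prescribing a linear map on this basis makes the ring reproduce any initial segment of the target's impulse response. The remaining error is the tail of a geometric series. The number of units does not depend on the state dimension of the target. For Lipschitz readouts it is logarithmic in the inverse accuracy, and asymptotically optimal in the worst case.
\end{abstract}

\maketitle

\section{Introduction}

In Reservoir Computing, an input stream drives a fixed dynamical system, and learning is confined to a static map from states to outputs. Linear dynamics are already expressive enough: with polynomial readouts, they approximate all time-invariant fading memory filters on uniformly bounded inputs \cite{BC85,GO18}.

Rodan and Ti\v{n}o \cite{RT11} introduced Simple Cycle Reservoirs (SCRs), in which the units form a ring with a single weight and the input weights differ only in sign. Li, Fong and Ti\v{n}o \cite{LFT24} showed that this architecture is universal over $\mathbb{C}$ if one allows input weights $\pm1,\pm i$, or else two rings with input weights $\pm1$. Fong, Li and Ti\v{n}o \cite[Theorem 12]{FLT25} then obtained universality over $\R$ with one ring and input weights $\pm1$.

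Their proof, the only earlier one we know of, consists of three successive approximations. The dynamic coupling is first dilated to a multiple of an orthogonal matrix by Egerv\'ary's theorem. The rotation angles in the canonical form of that matrix are then moved to distinct roots of unity, and the missing roots are added to produce a cycle. Finally, the input matrix is approximated by a scaled sum of sign matrices, and a coprimality argument places the summands on one longer cycle.

In this paper we prove the theorem with a single approximation. We choose the ring and its signs in advance, and let the target enter through the linear map in front of the readout. The proof consists of Lemma~\ref{lm.basis} and the estimate in Theorem~\ref{thm.main}. It uses a basis, a geometric series, and uniform continuity on a closed ball.

The ingredients have precedents. For scalar inputs, the matrix of cyclic shifts of the input weight vector appears in \cite{RT11}, where it is assumed invertible in order to compute memory capacity. Verzelli, Alippi, Livi and Ti\v{n}o \cite[Section 4]{VALT22} factor the state of a cyclic reservoir through this matrix, and observe that each stored input is overlaid with damped older ones. Matching finitely many impulse response coefficients is the classical idea of partial realization in linear systems theory, and the closing tail estimate is the one used for the dilation step in \cite[Theorem 11]{LFT24}. Our contribution is the observation that these ideas prove the whole theorem once the input channels are given \emph{equally spaced shifts of one sign vector}. This spacing makes the initial coefficients free and forces all later ones to repeat them, up to damping and the order of columns.

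We close with two supplements, on fading memory filters and on the number of units. The proof of the main theorem uses neither.

\section{The setup}

We work with the definitions of \cite{FLT25}. Vectors carry the Euclidean norm and matrices the operator norm. A constant $M>0$ is fixed throughout, and an \textbf{input stream} is a sequence $u=\{\bu_t\}_{t\in\mathbb{Z}_-}\subset\R^m$ with $\norm{\bu_t}\le M$ for all $t\in\mathbb{Z}_-=\{0,-1,-2,\dots\}$.

\begin{definition}
A \textbf{linear reservoir system} of dimensions $(n,m,d)$ is a triple $R=(W,V,h)$. It consists of a real $n\times n$ \textbf{dynamic coupling} $W$ with $\norm{W}<1$, a real $n\times m$ \textbf{input-to-state coupling} $V$, and a continuous \textbf{readout} $h:\R^n\to\R^d$. Its states are the unique bounded solution of $\bx_t=W\bx_{t-1}+V\bu_t$, so that states and outputs are given by
\begin{equation}\label{eq.state}
\bx_t=\sum_{k\ge0}W^kV\bu_{t-k},\qquad \by_t=h(\bx_t).
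\end{equation}
We call $\{W^kV\}_{k\ge0}$ the \textbf{impulse response} and $n$ the number of \textbf{units}.
\end{definition}

\begin{definition}
Two systems with the same input and output dimensions are \textbf{$\epsilon$-close} if their outputs satisfy $\norm{\by_t-\by'_t}<\epsilon$ for every input stream and every $t$.
\end{definition}

\begin{definition}
A \textbf{full-cycle permutation} is a permutation matrix that moves all the coordinates in a single cycle. A system $(W,V,h)$ is a \textbf{Simple Cycle Reservoir (SCR)} if
\begin{enumerate}
\item $W=\lambda P$ with $\lambda\in(0,1)$ and $P$ a full-cycle permutation, and
\item every entry of $V$ is $1$ or $-1$.
\end{enumerate}
\end{definition}

\begin{definition}
A readout of the form $h'(\bx)=h(A\bx)$, with $A$ a matrix, is called \textbf{$h$ with linearly transformed domain}.
\end{definition}

\section{A Cyclic Basis of Sign Vectors}\label{sec.basis}

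We begin with the ring and its signs. Let $N\ge3$ and $n'=mN$. Write $\be_0,\dots,\be_{n'-1}$ for the standard basis of $\R^{n'}$, with indices read modulo $n'$, and $\one$ for the all-ones vector. Define
\begin{equation}\label{eq.PS}
P\be_i=\be_{i+1},\qquad \bs_i=\one-2\be_i,\qquad
S=\begin{bmatrix}\bs_0&\bs_N&\cdots&\bs_{(m-1)N}\end{bmatrix}.
\end{equation}
Then $P$ is a full-cycle permutation and $S$ is an $n'\times m$ matrix with entries $\pm1$. The case $m=2$, $N=3$ shows the idea:
\[
S=[\bs_0\ \ \bs_3],\quad PS=[\bs_1\ \ \bs_4],\quad P^2S=[\bs_2\ \ \bs_5],\quad P^3S=[\bs_3\ \ \bs_0].
\]
The first $N$ matrices use each $\bs_i$ once, after which the columns return in a different order.

\begin{lemma}\label{lm.basis}
For any real $n\times m$ matrices $B_0,\dots,B_{N-1}$, there is a real $n\times n'$ matrix $A$ such that:
\begin{enumerate}
\item $AP^kS=B_k$ for $0\le k<N$, and
\item for every $k\ge0$, the matrix $AP^kS$ is $B_{k\bmod N}$ with its columns permuted.
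\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_{i=0}^{n'-1}\bs_i=(n'-2)\one$ and $n'\ge3$, the span of the $\bs_i$ contains $\one$, and hence every $\be_i=(\one-\bs_i)/2$. Thus $\bs_0,\dots,\bs_{n'-1}$ is a basis of $\R^{n'}$. From $P\bs_i=\bs_{i+1}$ we get
\[
P^kS=\begin{bmatrix}\bs_k&\bs_{k+N}&\cdots&\bs_{k+(m-1)N}\end{bmatrix}.
\]
Each basis vector therefore occurs exactly once as a column of $S,PS,\dots,P^{N-1}S$, so the equations in (1) define $A$. Replacing $k$ by $k+N$ permutes the columns of $P^kS$ cyclically, which gives (2).
\end{proof}

\section{From the Cyclic Basis to Universality of SCR}

We can now prove the main theorem of \cite{FLT25}.

\begin{theorem}\label{thm.main}
Let $R=(W,V,h)$ be a linear reservoir system of dimensions $(n,m,d)$, and let $\epsilon>0$. Then $R$ is $\epsilon$-close to an SCR $R'=(W',V',h')$ of dimensions $(n',m,d)$ such that:
\begin{enumerate}
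\item $h'$ is $h$ with linearly transformed domain, and
\item $\norm{W'}=\norm{W}$, provided $W\ne0$.\footnote{This proviso is implicit in \cite{FLT25}, where the cycle weight of an SCR is positive by definition. If weight zero is admitted, a system with $W=0$ is reproduced exactly by $(0,S,h\circ A)$, where $AS=V$ by Lemma~\ref{lm.basis}.}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda=\norm{W}$ (or $\lambda=1/2$ if $W=0$), and put $r=M\norm{V}/(1-\lambda)$. The readout $h$ is uniformly continuous on the closed ball of radius $r$ about the origin. Choose $N\ge3$ so large that $\norm{h(\bx)-h(\bz)}<\epsilon$ for all $\bx,\bz$ in this ball with $\norm{\bx-\bz}\le2r\lambda^N$.

Apply Lemma~\ref{lm.basis} to the matrices $B_k=(W/\lambda)^kV$, which have norm at most $\norm{V}$, and set
\[
W'=\lambda P,\qquad V'=S,\qquad h'(\bx)=h(A\bx).
\]
This is an SCR with the two listed properties. By \eqref{eq.state}, the states of $R$ and $R'$ satisfy
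\[
\bx_t=\sum_{k\ge0}\lambda^k\,(W/\lambda)^kV\,\bu_{t-k},\qquad
A\bx'_t=\sum_{k\ge0}\lambda^k\,AP^kS\,\bu_{t-k}.
\]
By the lemma, the matrices $(W/\lambda)^kV$ and $AP^kS$ agree for $k<N$. Both have norm at most $\norm{V}$ for every $k$, since permuting columns preserves the norm. Hence
\begin{equation}\label{eq.error}
\norm{\bx_t}\le r,\qquad \norm{A\bx'_t}\le r,\qquad
\norm{\bx_t-A\bx'_t}\le 2M\norm{V}\sum_{k\ge N}\lambda^k=2r\lambda^N .
\end{equation}
The choice of $N$ now gives $\norm{\by_t-\by'_t}=\norm{h(\bx_t)-h(A\bx'_t)}<\epsilon$ for every input stream and every $t$.
\end{proof}

\begin{remark}
The matrix $A$ is explicit. For $0\le k<N$ and $0\le j<m$, let $\bb_{k+jN}$ be column $j$ of $(W/\lambda)^kV$, counting from $0$. Then $A\bs_i=\bb_i$, so
\[
A\be_i=\frac12\Bigg(\frac{1}{n'-2}\sum_{\ell=0}^{n'-1}\bb_\ell-\bb_i\Bigg).
\]
Its norm grows slowly. The matrix with columns $\bs_i$ is the symmetric matrix $\one\one^\top-2I$, with eigenvalues $n'-2$ and $-2$, so its inverse has norm at most $1$. Therefore $\norm{A}\le\norm{[B_0\ \cdots\ B_{N-1}]}\le\sqrt{N}\,\norm{V}$.
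\end{remark}

\begin{remark}
The $\bs_i$ are also a basis of $\mathbb{C}^{n'}$. The same proof, with complex $A$, thus gives the universality of complex SCRs \cite[Theorem 20]{LFT24} and shows that the input weights $\pm i$ are not needed there. In either field, each column of $S$ has a single negative entry, so its sign pattern is aperiodic around the ring, as asked for in \cite{RT11}.
\end{remark}

In \cite{FLT25}, universality for fading memory filters is deduced from Theorem~\ref{thm.main} and the universality of linear reservoirs with polynomial readouts \cite[Corollary 11]{GO18}. Lemma~\ref{lm.basis} also yields this conclusion directly, for any prescribed cycle weight.

To state it, let $\mathcal{B}=\{\bz\in\R^m:\norm{\bz}\le M\}$, and take positive weights $1\ge w_0\ge w_1\ge\cdots$ tending to $0$. Give the set $\mathcal{B}^{\mathbb{N}}$ of sequences $(\bz_0,\bz_1,\dots)$ in $\mathcal{B}$ the metric $\sup_k w_k\norm{\bz_k-\bz'_k}$. A causal \textbf{time-invariant fading memory filter} sends an input stream to the outputs $H(\bu_t,\bu_{t-1},\dots)$, where $H:\mathcal{B}^{\mathbb{N}}\to\R^d$ is continuous.

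\begin{theorem}\label{thm.filter}
Let $H$ define a time-invariant fading memory filter, and let $\lambda\in(0,1)$ and $\epsilon>0$. For every sufficiently large $N$, there is a polynomial readout $h'$ such that the SCR $(\lambda P,S,h')$, with $P$ and $S$ as in \eqref{eq.PS}, satisfies
\[
\norm{H(\bu_t,\bu_{t-1},\dots)-\by'_t}<\epsilon
\]
for every input stream and every $t$.
\end{theorem}

The proof is in Appendix~\ref{pf.filter}.

\section{Dimension of the Approximating SCR}

The estimate \eqref{eq.error} also counts the units. Suppose that $W$ and $V$ are nonzero and that $h$ is Lipschitz with constant $L>0$ on the ball of radius $r$. It then suffices that $2Lr\lambda^N<\epsilon$, so Theorem~\ref{thm.main} holds with
\begin{equation}\label{eq.size}
n'=mN,\qquad N=\max\left\{3,\ 1+\left\lfloor\frac{\log(2Lr/\epsilon)}{\log(1/\lambda)}\right\rfloor\right\}.
\end{equation}
The state dimension $n$ of the target does not appear. For comparison, the dilation step of \cite{FLT25} uses $nN$ units for the same bound $2r\lambda^N$ on the state error. The bound proved for its second step multiplies this by a factor of order $1/\delta$, where $\delta$ is the allowed perturbation of the orthogonal matrix, and its third step multiplies the result by the number of sign matrices.

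In the worst case, no linear reservoir system does substantially better than \eqref{eq.size}, whatever its architecture and readout.

\begin{proposition}\label{prop.lower}
Let $m\ge1$, $\lambda\in(0,1)$ and $0<\epsilon\le M\lambda$, and put
\[
K=1+\left\lfloor\frac{\log(M/\epsilon)}{\log(1/\lambda)}\right\rfloor .
\]
There is a system $R$ with $m$ inputs, $\norm{W}=\lambda$, $\norm{V}=1$ and the identity as readout, such that every linear reservoir system $\epsilon$-close to $R$ has at least $mK$ units.
\end{proposition}

The proof is in Appendix~\ref{pf.lower}. For $L=\norm{V}=1$ we have $2Lr=2M/(1-\lambda)$, so $N-K$ is bounded by a constant depending only on $\lambda$. The ratio of the upper and lower bounds therefore tends to $1$ as $\epsilon\to0$.

\section{Conclusion}

We have derived the universality theorem of \cite{FLT25} from two properties of one sign matrix $S$: the columns of $S,PS,\dots,P^{N-1}S$ form a basis, and $P^N$ permutes the columns of $S$. The first lets a linear map reproduce $N$ terms of any impulse response. The second bounds all the remaining terms, with a constant independent of $N$. The target affects the ring only through its length and weight, and everything else is carried by the readout.

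\appendix

\section{Proofs of the supplementary results}

\subsection{Proof of Theorem~\ref{thm.filter}}\label{pf.filter}

As in the moving-average approximation of Boyd and Chua \cite{BC85}, we apply a polynomial to a finite window of inputs. Lemma~\ref{lm.basis} extracts an approximation of that window from the state.

\begin{proof}
Let $N\ge3$ and $\eta=\lambda^N$. For $0\le k<N$, let $E_k$ embed $\R^m$ as block $k$ of $(\R^m)^N$. Apply Lemma~\ref{lm.basis} with $n=mN$ and $B_k=(1-\eta)\lambda^{-k}E_k$. For $0\le k<N$ and $q\ge0$ it gives
\[
A(\lambda P)^{k+qN}S=(1-\eta)\eta^qE_kQ_{k,q},
\]
where $Q_{k,q}$ is an $m\times m$ permutation matrix and $Q_{k,0}=I$. By \eqref{eq.state}, the state of the SCR satisfies $A\bx'_t=(\bz_0,\dots,\bz_{N-1})$, where
\[
\bz_k=\sum_{q\ge0}(1-\eta)\eta^q\,Q_{k,q}\bu_{t-k-qN}.
\]
This is an average of points of $\mathcal{B}$ in which $\bu_{t-k}$ has weight $1-\eta$. Thus $\bz_k\in\mathcal{B}$ and $\norm{\bz_k-\bu_{t-k}}\le2M\eta$. The distance in $\mathcal{B}^{\mathbb{N}}$ between $(\bz_0,\dots,\bz_{N-1},0,0,\dots)$ and $(\bu_t,\bu_{t-1},\dots)$ is therefore at most $\max\{2M\lambda^N,Mw_N\}$, which tends to $0$ as $N\to\infty$.

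Since $w_k\to0$ and $\mathcal{B}$ is bounded, convergence in $\mathcal{B}^{\mathbb{N}}$ is coordinatewise convergence. So $\mathcal{B}^{\mathbb{N}}$ is compact and $H$ is uniformly continuous. For all large $N$, the values of $H$ at these two sequences then differ by less than $\epsilon/2$, for every input stream and every $t$. By the Weierstrass approximation theorem, some polynomial map $p$ is within $\epsilon/2$ of $(\bz_0,\dots,\bz_{N-1})\mapsto H(\bz_0,\dots,\bz_{N-1},0,0,\dots)$ on the compact set $\mathcal{B}^N$. Take $h'(\bx)=p(A\bx)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.lower}}\label{pf.lower}

\begin{proof}
We have $K\ge2$ and $M\lambda^{K-1}\ge\epsilon$. On $(\R^m)^K$, let
\[
W(\bz_0,\dots,\bz_{K-1})=\lambda(0,\bz_0,\dots,\bz_{K-2}),\qquad V\bu=(\bu,0,\dots,0),
\]
and let $h$ be the identity. Then $\norm{W}=\lambda$, $\norm{V}=1$, and
\[
\by_0=(\bu_0,\lambda\bu_{-1},\dots,\lambda^{K-1}\bu_{-K+1}).
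\]

Suppose that $R'$ has fewer than $mK$ units. The sequences supported on the last $K$ time steps form a space of dimension $mK$, and the state $\bx'_0$ depends linearly on them. Hence some nonzero such sequence $u$ has $\bx'_0(u)=0$. Scale it so that $\max_t\norm{\bu_t}=M$. At time $0$, the system $R'$ gives the same output on the input streams $u$ and $-u$. The outputs of $R$ on these streams differ by $2\norm{\by_0(u)}\ge2M\lambda^{K-1}\ge2\epsilon$. By the triangle inequality, $R'$ is not $\epsilon$-close to $R$.
\end{proof}

\end{document}
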